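\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Zs}{\mathbb{Z}}
\newcommand{\eop}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On Minimax Estimation in $\tau$ Divergence Balls:\\ A Proof by a Sign Change and a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns minimax estimation when a Gaussian model is known only up to a tolerance in $\tau$ divergence. Zorzi proved that the nominal Bayes estimator remains optimal, and found the least favorable model in closed form. We give a short, self-contained proof which treats all $\tau\in[0,1]$ together. The estimator is optimal because changing the sign of its error preserves the uncertainty ball. The least favorable model is certified by the tangent lines of one scalar convex function. No matrix derivative, matrix concavity theorem or duality theorem is used. The same argument proves the companion theorem on the noncausal Wiener filter, without the original requirement that $1/(1-\tau)$ be an integer and for any positive definite Lipschitz spectrum.

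Keywords: Minimax estimation, Tau divergence, least favorable model, symmetry, Wiener filter.
\end{abstract}

\section{Introduction}

Suppose that a signal must be estimated from data whose joint law with the signal is only approximately known. A classical remedy is to surround a nominal model with a set of plausible ones and to minimize the largest mean square error over that set \cite{KP}. Levy and Nikoukhah \cite{LN} found that for a Kullback-Leibler ball about a Gaussian model this leaves the Bayes estimator unchanged, and only inflates its error covariance. Zorzi \cite[Theorem 3.1]{Z} established the same conclusion for the balls of Gaussian models defined by the $\tau$ divergences, $0\le\tau\le1$, with an explicit formula for the inflation. His theorem underlies a family of robust Kalman filters \cite{ZK}.

The proof in \cite{Z} distinguishes three cases and, in the main one, solves the stationarity equations of a Lagrangian in a matrix variable. We know of no other proof for $\tau>0$. The Kullback-Leibler case $\tau=0$ was revisited by Fau\ss, Dytso and Poor \cite{FDP}, through exponential tilting and Lagrange duality, and extended to singular covariances by Yi and Zorzi \cite{YZ}, by reduction to \cite{LN}. Duchi and Namkoong \cite[Example 2]{DN} showed by stochastic dominance that least squares is minimax for Gaussian linear regression over $f$-divergence balls. They do not treat the $\tau$ divergences, which are defined through moments.

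Here we derive Zorzi's theorem from two independent observations. First, reversing the sign of the nominal estimation error maps the ball onto itself, so the parallelogram law shows that the nominal estimator is minimax. This requires no knowledge of the least favorable model. Second, the mean square error of this estimator is a weighted sum of second moments, and each variance in the sum is controlled by a tangent line of a scalar function. Both tools are classical. Averaging over symmetries is standard in minimax theory \cite[Chapter 5]{LC}; see \cite[Lemma C.4]{NK} for a recent use in robust regression. The sum of the tangent line bounds is Klein's trace inequality \cite{C}, whose short proof we include. A reduction to scalar problems for eigenvalues also appears in robust covariance estimation \cite{YRKN}. Our contribution is to show that these two tools give the whole theorem.

Section \ref{s:div} recalls the divergences. Sections \ref{s:static} and \ref{s:dyn} state the static and the dynamic theorem, and Section \ref{s:concl} concludes. The proofs are in the Appendix; Appendices \ref{a:tan} and \ref{a:static} form the complete proof of the main theorem.

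We use the following notation. A star is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or the spectral norm. The eigenvalues of a positive semidefinite matrix $P$ are $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$. A scalar function acts on a Hermitian matrix through its eigenvalues. For a $2\pi$-periodic matrix function $\Sigma$ we put $\int\Sigma=(2\pi)^{-1}\int_0^{2\pi}\Sigma(\vartheta)\,\mathrm d\vartheta$ and $\|\Sigma\|_\infty=\sup_\vartheta\|\Sigma(\vartheta)\|$.

\section{The $\tau$ Divergence for Vectors and Processes}\label{s:div}

Fix $\tau\in[0,1]$ and let $b=1/(1-\tau)\in[1,\infty]$. For $t>0$ define
\[
\phi(t)=\begin{cases}
t-1-\log t, & \tau=0,\\
\frac{1}{\tau(\tau-1)}t^\tau+\frac{1}{1-\tau}t+\frac1\tau, & 0<\tau<1,\\
t\log t-t+1, & \tau=1.
\end{cases}
\]
Its derivative is $(1-t^{\tau-1})/(1-\tau)$ for $\tau<1$ and $\log t$ for $\tau=1$. Thus $\phi$ is strictly convex, $\phi(1)=\phi'(1)=0$, and $\phi'$ maps $[1,\infty)$ increasingly onto $[0,b)$, with inverse
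\begin{equation}\label{kappa}
\kappa(s)=\begin{cases}
\bigl(1-(1-\tau)s\bigr)^{\frac1{\tau-1}}, & 0\le\tau<1,\\
\exp(s), & \tau=1.
\end{cases}
\end{equation}
In particular, $\phi\circ\kappa$ is a continuous increasing bijection of $[0,b)$ onto $[0,\infty)$. The static proof uses nothing else about $\phi$.

For a vector $m$ and a positive definite matrix $K$, let
\[
\ell(m,K)=b\|m\|^2+\tr\phi(K).
\]
When $\tau=1$ the first term is $0$ for $m=0$ and $\infty$ otherwise; it is written $\delta(m)$ in \cite{Z}. Clearly
\begin{equation}\label{inv}
\ell(Um,UKU^*)=\ell(m,K)\quad\text{for every unitary }U.
\end{equation}

Let $f$ and $\tilde f$ be the nominal and the actual Gaussian density of $z\in\Rs^q$, and let $f$ have mean $m_z$ and positive definite covariance $K_z$. A \emph{normalized innovation} is an invertible linear function $w$ of $z-m_z$ whose covariance under $f$ is $I_q$. If $w$ has mean $m$ and covariance $K$ under $\tilde f$, the divergence of \cite{Z} is
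\[
\Dc_\tau(\tilde f\|f)=\ell(m,K).
\]
Two choices of $w$ differ by an orthogonal matrix, so by (\ref{inv}) they give the same value.

Now let $f$ and $\tilde f$ be laws of a real stationary Gaussian process $z(t)$, $t\in\Zs$, with means $m_z,\tilde m_z$. Let $\Sigma_z,\tilde\Sigma_z$ be the spectral densities of the centered process. They are integrable and positive definite, and we identify actual densities that agree almost everywhere. Given a square factor $\Sigma_z=\Gamma_z\Gamma_z^*$, put
\begin{equation}\label{mK}
m=\Gamma_z(0)^{-1}(\tilde m_z-m_z),\qquad K=\Gamma_z^{-1}\tilde\Sigma_z\Gamma_z^{-*}.
\end{equation}
The dynamic divergence is
\[
\Sc_\tau(\tilde f\|f)=b\|m\|^2+\int\tr\phi(K).
\]
At each frequency two factors differ by a unitary matrix, so any factor may be used, causal or not.

The only matrix inequality that we need is the following form of Klein's inequality.

\begin{proposition}\label{p:tan}
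Let $A$ be Hermitian with eigenvalues in $[0,b)$. Every positive definite Hermitian $K$ of the same size satisfies
\[
\tr(AK)-\tr\bigl(A\kappa(A)\bigr)\le\tr\phi(K)-\tr\phi\bigl(\kappa(A)\bigr),
\]
with equality if and only if $K=\kappa(A)$.
\end{proposition}

\section{Robust Static Estimation}\label{s:static}

Let $z$ consist of a signal $x\in\Rs^n$ and an observation $y\in\Rs^p$, with nominal moments
\[
m_z=\begin{bmatrix}m_x\\ m_y\end{bmatrix},\qquad
K_z=\begin{bmatrix}K_x&K_{xy}\\ K_{yx}&K_y\end{bmatrix}.
\]
Given $c>0$, let $\Bc_\tau$ be the set of Gaussian densities $\tilde f$ with $\Dc_\tau(\tilde f\|f)\le c$. Let $\Gc$ contain all estimators $g(y)$, linear or not, that are square integrable under every $\tilde f\in\Bc_\tau$. The problem is
\begin{equation}\label{game}
\min_{g\in\Gc}\ \sup_{\tilde f\in\Bc_\tau}J(\tilde f,g),\qquad
J(\tilde f,g)=\Es_{\tilde f}\|x-g(y)\|^2 .
\end{equation}
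The Schur complement $P=K_x-K_{xy}K_y^{-1}K_{yx}$ is positive definite. Let $L_P$ be any square matrix with $P=L_PL_P^T$.

\begin{theorem}[Zorzi]\label{t:static}
Let $\tau\in[0,1]$ and $c>0$. Up to null sets, the only solution of (\ref{game}) is the nominal Bayes estimator
\[
g^\circ(y)=m_x+K_{xy}K_y^{-1}(y-m_y).
\]
The function $J(\cdot,g^\circ)$ has exactly one maximizer $\tilde f^\circ$ in $\Bc_\tau$, and
\begin{equation}\label{saddle}
J(\tilde f,g^\circ)\le J(\tilde f^\circ,g^\circ)\le J(\tilde f^\circ,g)
\quad\text{for all }\tilde f\in\Bc_\tau,\ g\in\Gc .
\end{equation}
This least favorable density has mean $m_z$ and covariance
\begin{equation}\label{cov}
\begin{bmatrix}\tilde K_x&K_{xy}\\ K_{yx}&K_y\end{bmatrix},\qquad
\tilde K_x=\tilde P+K_{xy}K_y^{-1}K_{yx},
\end{equation}
where $\tilde P=L_P\,\kappa(L_P^TL_P/\lambda)\,L_P^T$, that is,
\begin{equation}\label{Pt}
\tilde P=\begin{cases}
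L_P\bigl(I_n-\frac{1-\tau}{\lambda}L_P^TL_P\bigr)^{\frac1{\tau-1}}L_P^T, & 0\le\tau<1,\\[2pt]
L_P\exp\bigl(\frac1\lambda L_P^TL_P\bigr)L_P^T, & \tau=1.
\end{cases}
\end{equation}
Here $\lambda$ is the only number larger than $(1-\tau)\|P\|$ for which this density has divergence $c$ from $f$. The error $x-g^\circ(y)$ is centered under both $f$ and $\tilde f^\circ$, with covariance $P$ and $\tilde P$, respectively.
\end{theorem}

Let us compare our proof with the one in \cite{Z}. There the case $\tau=0$ is quoted from \cite{LN} and the case $\tau=1$ is outlined. For $0<\tau<1$ the argument relies on the strict concavity of $K\mapsto\tr K^\tau$ and on a quoted formula for the first variation of a matrix power. It then solves a matrix equation, reduces the solution by a block triangular factorization of $K_z$, and differentiates the divergence in $\lambda$.

We borrow that factorization and the parametrization by $\lambda$, but use the factorization at the outset, as a choice of coordinates. In these coordinates the symmetry is visible, and (\ref{cov}) and the monotonicity in $\lambda$ can be read off. Proposition \ref{p:tan} replaces the concavity, the first variation and the matrix equation, and the endpoints $\tau=0,1$ need no separate treatment. The penalized problem \cite[Corollary 3.1]{Z} is solved along the way.

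\begin{corollary}\label{c:soft}
Fix $\lambda>(1-\tau)\|P\|$. The estimator $g^\circ$ and the Gaussian density with mean $m_z$ and covariance (\ref{cov})--(\ref{Pt}) form a saddle point of $J(\tilde f,g)+\lambda\bigl(c-\Dc_\tau(\tilde f\|f)\bigr)$, where $\tilde f$ ranges over the Gaussian densities of finite divergence.
\end{corollary}

\begin{remark}\rm
Step 2 of Appendix \ref{a:static} shows that $g^\circ$ is minimax over any set of laws that is invariant under $(x,y)\mapsto(2g^\circ(y)-x,\,y)$. The set need not be convex or consist of Gaussian laws. Since this affine map preserves $f$, every ball about $f$ for an affine invariant divergence is such a set.
\end{remark}

\section{Noncausal Robust Filtering}\label{s:dyn}

Let $z(t)$ consist of $x(t)\in\Rs^n$ and $y(t)\in\Rs^p$, and partition $m_z$ and $\Sigma_z$ accordingly. Now $\Bc_\tau$ is the set of stationary Gaussian laws as in Section \ref{s:div} with $\Sc_\tau(\tilde f\|f)\le c$. The class $\Gc$ consists of the stable filters
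\[
g(y,t)=\sum_{k\in\Zs}G_k\,y(t-k)+h,\qquad \sum_k\|G_k\|<\infty,
\]
with transfer function $\sum_kG_k\exp(-j\vartheta k)$. We study (\ref{game}) with $J(\tilde f,g)=\Es_{\tilde f}\|x(t)-g(y,t)\|^2$. Let $\Sigma_e=\Sigma_x-\Sigma_{xy}\Sigma_y^{-1}\Sigma_{yx}$, and let $\Sigma_e=\Gamma_e\Gamma_e^*$ with $\Gamma_e$ square.

\begin{theorem}\label{t:dyn}
Let $\tau\in[0,1]$ and $c>0$, and let $\Sigma_z$ be Lipschitz and positive definite on the unit circle. The only minimax filter is the nominal Wiener filter $g^\circ$, whose transfer function and offset are
\[
\Lambda=\Sigma_{xy}\Sigma_y^{-1},\qquad h=m_x-\Lambda(0)m_y .
\]
The function $J(\cdot,g^\circ)$ has exactly one maximizer $\tilde f^\circ$ in $\Bc_\tau$, and (\ref{saddle}) holds. This law has mean $m_z$ and spectral density
\begin{equation}\label{spec}
\begin{bmatrix}\tilde\Sigma_e+\Sigma_{xy}\Sigma_y^{-1}\Sigma_{yx}&\Sigma_{xy}\\ \Sigma_{yx}&\Sigma_y\end{bmatrix},
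\qquad \tilde\Sigma_e=\Gamma_e\,\kappa(\Gamma_e^*\Gamma_e/\lambda)\,\Gamma_e^*,
\end{equation}
with $\kappa$ as in (\ref{kappa}). Here $\lambda$ is the only number larger than $(1-\tau)\|\Sigma_e\|_\infty$ for which this law has divergence $c$ from $f$. The error of $g^\circ$ is centered under both $f$ and $\tilde f^\circ$, with spectral density $\Sigma_e$ and $\tilde\Sigma_e$, respectively.
\end{theorem}

This contains \cite[Theorem 4.1]{Z}, which assumes that $1/(1-\tau)$ is an integer and that $\Sigma_z$ has finite McMillan degree. Indeed, an integrable rational function has no pole on the unit circle, and so is Lipschitz there.

\begin{remark}\rm
Continuity of $\Sigma_z$ would not guarantee that $\lambda$ exists. Take $\tau=0$, $n=p=1$, $\Sigma_{xy}=0$, $\Sigma_y=1$ and $\Sigma_x=2-|\sin(\vartheta/2)|^{1/2}$. For all $\lambda>2$,
\[
\phi\bigl(\kappa(\Sigma_e/\lambda)\bigr)\le\kappa(\Sigma_e/\lambda)\le2|\sin(\vartheta/2)|^{-1/2}.
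\]
The right side is integrable, so the divergence of (\ref{spec}) cannot reach large values of $c$. The sign change does not involve $\lambda$, and it shows that the Wiener filter is still minimax in this example.
\end{remark}

\section{Conclusions}\label{s:concl}

The robustness of the nominal Bayes and Wiener estimators is a consequence of one symmetry of the uncertainty ball. The particular divergence matters only for the least favorable model, where it enters through the inverse $\kappa$ of $\phi'$: each eigenvalue $\sigma$ of the error covariance is multiplied by $\kappa(\sigma/\lambda)$. Separating these two facts gives one proof for the whole $\tau$ family, for vectors and for processes.

\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{p:tan}}\label{a:tan}

Take an orthonormal basis $(u_i)$ with $Au_i=a_iu_i$, and put $k_i=\kappa(a_i)$, so that $\phi'(k_i)=a_i$. The gap
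\[
r_i(t)=\phi(t)-\phi(k_i)-a_i(t-k_i)
\]
between $\phi$ and its tangent line is positive except at $t=k_i$, where it vanishes. Hence $r_i(K)$ is positive semidefinite, with the same kernel as $K-k_iI$. Therefore
\[
0\le\sum_iu_i^*r_i(K)u_i=\tr\phi(K)-\tr\phi\bigl(\kappa(A)\bigr)-\tr(AK)+\tr\bigl(A\kappa(A)\bigr).
\]
Equality means that $Ku_i=k_iu_i$ for all $i$, that is, $K=\kappa(A)$. \eop

\section{Proof of Theorem \ref{t:static} and Corollary \ref{c:soft}}\label{a:static}

\textbf{Step 1: coordinates.} Under $f$, the error $e=x-g^\circ(y)$ is centered, has covariance $P$ and is uncorrelated with $y$. Hence
\[
w=\begin{bmatrix}L_P^{-1}e\\ K_y^{-1/2}(y-m_y)\end{bmatrix}
\]
is a normalized innovation. We describe each $\tilde f$ by the mean and covariance $(m,K)$ of $w$. With $W=\diag(L_P^TL_P,0)$ we have $\|e\|^2=w^TWw$, and so
\begin{equation}\label{JW}
J(\tilde f,g^\circ)=m^TWm+\tr(WK).
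\end{equation}

\medskip\noindent
\textbf{Step 2: the sign change.} Let $\tilde f^r$ be the law obtained from $\tilde f$ by replacing $(e,y)$ with $(-e,y)$. This multiplies $w$ by the orthogonal matrix $R=\diag(-I_n,I_p)$, so $\tilde f\in\Bc_\tau$ implies $\tilde f^r\in\Bc_\tau$ by (\ref{inv}). For any estimator $g$, put $v=g(y)-g^\circ(y)$. The error of $g$ is $e-v$ before the change and $-e-v$ after it. By the parallelogram law,
\begin{equation}\label{par}
\tfrac12J(\tilde f,g)+\tfrac12J(\tilde f^r,g)=J(\tilde f,g^\circ)+\Es_{\tilde f}\|v\|^2 .
\end{equation}
Thus $\sup_{\Bc_\tau}J(\cdot,g)\ge\sup_{\Bc_\tau}J(\cdot,g^\circ)$, and $g^\circ$ solves (\ref{game}).

\medskip\noindent
\textbf{Step 3: the candidate.} For $\lambda>(1-\tau)\|P\|$ the eigenvalues of $W/\lambda$ lie in $[0,b)$. Let $\tilde f_\lambda$ be given by
\[
m=0,\qquad K=\kappa(W/\lambda)=\diag\bigl(\kappa(L_P^TL_P/\lambda),I_p\bigr).
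\]
It differs from $f$ only in that $e$, still centered and uncorrelated with $y$, has covariance $\tilde P$. Since $x=g^\circ(y)+e$, the vector $z$ then has mean $m_z$ and covariance (\ref{cov}). Moreover,
\[
\Dc_\tau(\tilde f_\lambda\|f)=\sum_{i=1}^n(\phi\circ\kappa)\bigl(\sigma_i(P)/\lambda\bigr).
\]
As $\phi\circ\kappa$ is an increasing bijection of $[0,b)$ onto $[0,\infty)$, this sum decreases continuously and strictly from $\infty$ to $0$ on $(1-\tau)\|P\|<\lambda<\infty$. It equals $c$ for exactly one $\lambda$. Let $\tilde f^\circ$ be the corresponding density.

\medskip\noindent
\textbf{Step 4: the tangent line.} Apply Proposition \ref{p:tan} to $A=W/\lambda$ and add the bound $m^TAm\le b\|m\|^2$, which is strict unless $m=0$. By (\ref{JW}), the result is
\begin{equation}\label{key}
J(\tilde f,g^\circ)-J(\tilde f_\lambda,g^\circ)\le\lambda\bigl(\Dc_\tau(\tilde f\|f)-\Dc_\tau(\tilde f_\lambda\|f)\bigr),
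\end{equation}
with equality only for $\tilde f=\tilde f_\lambda$. When $\tilde f_\lambda=\tilde f^\circ$, the right side is nonpositive on $\Bc_\tau$. So $\tilde f^\circ$ is the unique maximizer of $J(\cdot,g^\circ)$.

Finally, $\tilde f_\lambda^r=\tilde f_\lambda$, so (\ref{par}) gives
\begin{equation}\label{pyth}
J(\tilde f_\lambda,g)=J(\tilde f_\lambda,g^\circ)+\Es_{\tilde f_\lambda}\|v\|^2 .
\end{equation}
This completes (\ref{saddle}), and shows that a minimax $g$ must have $v=0$ almost everywhere. The theorem is proved. For fixed $\lambda$, (\ref{key}) and (\ref{pyth}) are the two saddle point inequalities of the corollary. \eop

\section{Proof of Theorem \ref{t:dyn}}

The function $\Lambda$ is Lipschitz, so by Parseval's identity its Fourier coefficients satisfy $\sum k^2\|G_k\|^2<\infty$. They are summable by the Cauchy-Schwarz inequality, and real because $\Lambda(-\vartheta)=\overline{\Lambda(\vartheta)}$. Thus $g^\circ\in\Gc$. The matrix $\tilde\Sigma_e$ does not change when $\Gamma_e$ is multiplied on the right by a unitary matrix, so we may take $\Gamma_e=\Sigma_e^{1/2}$. We follow the same four steps.

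\medskip\noindent
\textbf{Step 1.} Put
\[
\Gamma_z=\begin{bmatrix}\Sigma_e^{1/2}&\Lambda\Sigma_y^{1/2}\\0&\Sigma_y^{1/2}\end{bmatrix},\qquad W=\diag(\Sigma_e,0).
\]
Then $\Gamma_z\Gamma_z^*=\Sigma_z$, and we describe $\tilde f$ by the pair $(m,K)$ in (\ref{mK}). The error $e(t)=x(t)-g^\circ(y,t)$ is the output of the filter $[\,I_n\ \ {-\Lambda}\,]$ with input $z-m_z$. Since $[\,I_n\ \ {-\Lambda}\,]\Gamma_z=[\,\Sigma_e^{1/2}\ \ 0\,]$,
\begin{equation}\label{JWd}
J(\tilde f,g^\circ)=m^TW(0)m+\int\tr(WK).
\end{equation}

\medskip\noindent
\textbf{Step 2.} Replacing the process $(e,y)$ with $(-e,y)$ passes $z-m_z$ through the stable filter
\[
\begin{bmatrix}-I_n&2\Lambda\\0&I_p\end{bmatrix}=\Gamma_zR\,\Gamma_z^{-1}.
\]
The new law $\tilde f^r$ is stationary and Gaussian, with pair $(Rm,RKR)$, so it has the same divergence as $\tilde f$. Identity (\ref{par}) holds with $v=g(y,t)-g^\circ(y,t)$, and hence $g^\circ$ is minimax.

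\medskip\noindent
\textbf{Step 3.} For $\lambda>\lambda_0:=(1-\tau)\|\Sigma_e\|_\infty$, the function $\Gamma_z\kappa(W/\lambda)\Gamma_z^*$ equals the block matrix in (\ref{spec}). It is continuous and positive definite, and takes conjugate values at $\pm\vartheta$. Together with the mean $m_z$, it therefore defines a real stationary Gaussian law $\tilde f_\lambda$, with pair $(0,\kappa(W/\lambda))$. By Step 1, the error is centered with spectral density $\Sigma_e$ under $f$ and $\tilde\Sigma_e$ under $\tilde f_\lambda$. The divergence
\[
\Sc_\tau(\tilde f_\lambda\|f)=\int\sum_{i=1}^n(\phi\circ\kappa)\bigl(\sigma_i(\Sigma_e)/\lambda\bigr)
\]
is strictly decreasing in $\lambda$. By dominated convergence it is continuous and tends to $0$ as $\lambda\to\infty$.

We claim that it tends to $\infty$ as $\lambda\downarrow\lambda_0$. The function $d(\vartheta)=\|\Sigma_e(\vartheta)\|$ is Lipschitz and bounded away from zero. Since $\phi\ge0$ and $\phi(t)\ge\phi'(2)(t-2)$ with $\phi'(2)>0$, it suffices to show that $\int\kappa(d/\lambda)\to\infty$. For $\tau=1$ this is clear, because $\lambda_0=0$. For $\tau<1$, let $d$ attain its maximum at $\vartheta_0$, and let $C>0$ be a Lipschitz constant of $(1-\tau)d$. The exponent in (\ref{kappa}) is at most $-1$, so
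\[
\kappa\bigl(d(\vartheta)/\lambda\bigr)\ge\frac{\lambda}{\lambda-(1-\tau)d(\vartheta)}
\ge\frac{\lambda_0}{\lambda-\lambda_0+C|\vartheta-\vartheta_0|}.
\]
The integral of the last expression tends to $\infty$ as $\lambda\downarrow\lambda_0$, which proves the claim. Hence exactly one $\lambda>\lambda_0$ gives divergence $c$. Let $\tilde f^\circ$ be the corresponding law.

\medskip\noindent
\textbf{Step 4.} Let $\tilde f\in\Bc_\tau$. Apply Proposition \ref{p:tan} to $A=W(\vartheta)/\lambda$ and $K(\vartheta)$, integrate, and add $m^TW(0)m/\lambda\le b\|m\|^2$. By (\ref{JWd}) we obtain (\ref{key}) with $\Sc_\tau$ in place of $\Dc_\tau$. Equality requires $m=0$ and $K=\kappa(W/\lambda)$ almost everywhere, so $\tilde f^\circ$ is the unique maximizer. Again $\tilde f_\lambda^r=\tilde f_\lambda$, which gives (\ref{pyth}) and (\ref{saddle}). A minimax filter must therefore have $\Es_{\tilde f^\circ}\|v\|^2=0$. As $\Sigma_y$ is positive definite, its transfer function is $\Lambda$, and then its offset is $m_x-\Lambda(0)m_y$. \eop

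\end{document}
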